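\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newcommand{\D}{\mathbb D}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathrm C}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\dB}{\dm B}
\newcommand{\dE}{\dm E}
\newcommand{\dBb}{\dm{\bar B}}
\newcommand{\dEb}{\dm{\bar E}}
\newcommand{\Dh}{\Diamond_h}
\newcommand{\Dv}{\Diamond_v}
\newcommand{\Bh}{\Box_h}
\newcommand{\Bv}{\Box_v}
\newcommand{\f}[1]{\mathsf{#1}}

\title{The Finite Axiomatization Problem for\\ Halpern--Shoham Logic over Linear Orders}
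\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time intervals can be studied in a first-order language or in a modal one. On the first-order side, finitely many axioms suffice to characterize the interval structures over linear orders. For the modal logic HS of Halpern and Shoham, Venema's finite system relies on an irreflexivity rule, which has a side condition on variables. We prove that no finite set of axioms and schematic rules can take the place of this rule, and we settle the question for every class of linear orders: the HS logic of a class has such a finite axiomatization if and only if some natural number bounds the sizes of its members. The negative cases include the classes of all, all dense, all discrete and all unbounded linear orders, whose logics are recursively enumerable. The classification is the same whether points are excluded, are treated as degenerate intervals, or form a sort of their own. For rules that preserve truth in models, it also holds for every fragment containing a modality for \emph{starts} or its inverse and one for \emph{finishes} or its inverse.
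\end{abstract}

\section{Introduction}

Temporal reasoning in artificial intelligence and in verification often concerns periods rather than instants. Its basic vocabulary consists of Allen's thirteen relations between two intervals of a linear order~\cite{Allen}. Halpern and Shoham~\cite{HS} made each relation other than equality into a modal operator, and the resulting logic HS has become the reference system of the area~\cite{Roadmap}. It is interpreted either with point intervals (the non-strict semantics) or without them (the strict semantics). A third option, due to Balbiani, Goranko and Sciavicco~\cite{BGS}, is to keep points and intervals as two sorts.

\medskip

This paper asks for which classes of linear orders the valid HS formulas can be derived from finitely many axioms and schematic rules, such as modus ponens and necessitation. We show that, in all three semantics, this happens only for finite sets of finite orders, up to isomorphism (Theorem~\ref{thm:main}). The main obstacle is an elementary fact of geometry: two opposite sides of a rectangle are crossed by the same number of lines. HS can state this fact for each number $n$, but no finite system proves it for all $n$.

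\medskip

\noindent{\bf Previous Work and Motivations.} Conradie, Durhan and Sciavicco~\cite{CDS1,CDS2} classified the first-order languages of points and intervals over four classes: $\f{Lin}$ (all linear orders), $\f{Den}$ (dense), $\f{Dis}$ (weakly discrete) and $\f{Unb}$ (without endpoints). In the conclusions of~\cite{CDS2} they point out how little is known about the correspondence theory of interval logics. They propose to handle these logics as ordinary modal logics over Kripke frames described by representation theorems. A basic question for that programme is whether the modal content of a finite representation theorem is itself finite.

Halpern and Shoham~\cite{HS} showed that validity over some particular orders, such as $\mathbb N$ and $\R$, is not recursively enumerable, which rules out finite systems there. No such argument is available for the four classes above. They are defined by first-order sentences, so their logics are recursively enumerable. Venema~\cite{Venema} gave complete finite systems for $\f{Lin}$ and some other classes, using an irreflexivity rule in the style of Gabbay~\cite{Gabbay}. Such a rule is not schematic, since it requires a variable to be fresh. To the best of our knowledge, it was not known whether it can be avoided for HS.

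Results exist on both sides of HS. The weaker neighbourhood logics have finite ordinary axiomatizations~\cite{PNL}. The stronger logic CDT has none, by a theorem of Hodkinson, Montanari and Sciavicco~\cite{HMS}. That theorem concerns binary operators that behave like relational composition, and HS has no such operator. Kurucz and Marcelino~\cite{KM} proved that certain two-dimensional product logics with a linear factor, such as $\mathbf{K4.3}\times\mathbf K$, are not finitely axiomatizable; see~\cite{HKKM} for further examples. Our formulas use an idea from that line of work, which is to take the nearer of two witnesses in a linear dimension and to follow a long path in the other. The difficulty for HS lies in the countermodels. Both dimensions are linear, both can be traversed in either direction, and they are tied together along the diagonal.

\medskip

\noindent{\bf Structure of the paper.} Section~\ref{sec:basics} fixes the languages and the notion of proof, and outlines the method. Section~\ref{sec:pos} treats classes of bounded size and introduces the rectangle formulas. Section~\ref{sec:nonsc} shows that these formulas escape every finite system that is sound over a non-scattered order. Section~\ref{sec:sc} deals with scattered orders. Section~\ref{sec:harvest} assembles the classification.

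\section{Basics}\label{sec:basics}

\subsection{Syntax and semantics}

For a linear order $\D=\langle D,<\rangle$, let $\mathbb I^+(\D)$ be the set of pairs $[a,b]$ with $a\le b$. Those with $a<b$ are \emph{proper}. We picture $[a,b]$ as a point of the plane. The intervals with left endpoint $a$ form the \emph{column} of $a$, and those with right endpoint $b$ form the \emph{row} of $b$.

The \emph{core language} has propositional variables, Boolean connectives and four diamonds. A \emph{core model} over $\D$ assigns a subset of $\mathbb I^+(\D)$ to each variable. From $[a,b]$, the diamonds access the following intervals:
\[
\begin{array}{ll@{\qquad}ll}
\dB: & [a,c]\text{ with }a\le c<b, & \dBb: & [a,c]\text{ with }c>b,\\
\dE: & [c,b]\text{ with }a<c\le b, & \dEb: & [c,b]\text{ with }c<a.
\end{array}
\]
The first two move along columns and are called \emph{vertical}. The other two move along rows and are called \emph{horizontal}. Boxes are defined as duals. We write $\Diamond^+\varphi$ for $\varphi\vee\Diamond\varphi$ and $\Box^+\varphi$ for $\varphi\wedge\Box\varphi$.

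The formula $\pi=[B]\bot$ defines the intervals $[a,a]$, which we use to represent points. Tab.~\ref{tab:defs} expresses the other basic relations. Each of them is a finite union of compositions of core relations and of the tests $\pi$ and $\neg\pi$. Hence their inverses are expressible as well.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l||l|l|}
\hline
first point & $\f{beg}\,\varphi=\dB^+(\pi\wedge\varphi)$ & \emph{meets} & $\dm A\varphi=\f{end}\,\dBb\varphi$\\
last point & $\f{end}\,\varphi=\dE^+(\pi\wedge\varphi)$ & \emph{before} & $\dm L\varphi=\dm A\dm A\varphi$\\
inner point & $\dm D(\pi\wedge\varphi)$ & \emph{contains} & $\dm D\varphi=\dB\dE\varphi$\\
later point & $\dm A\,\f{end}\,\varphi$ & \emph{overlaps} & $\dm O\varphi=\dE(\neg\pi\wedge\dBb\varphi)$\\
earlier point & $\f{beg}\,\dEb\,\f{beg}\,\varphi$ & &\\
\hline
\end{tabular}
\caption{Point and interval modalities in the core language.}\label{tab:defs}
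\end{table}

\begin{definition}
There are three \emph{full languages}:
\begin{enumerate}
\item \emph{non-strict HS}, whose worlds are the members of $\mathbb I^+(\D)$, with diamonds for $A,B,D,E,L,O$ and their inverses;
\item \emph{strict HS}, with the same relations restricted to the proper intervals;
\item \emph{two-sorted HS}, whose worlds are the points and the proper intervals, with a diamond for each of the 26 relations of~\cite{CDS2}, regarded as a relation on this set of worlds.
\end{enumerate}
A \emph{language} is a full language with some (possibly none) of its diamonds removed. It is \emph{planar} if it keeps at least one of $\dB,\dBb$ and at least one of $\dE,\dEb$. For a class $\C$ of linear orders, $\Log_\LL(\C)$ is the set of $\LL$-formulas true at all worlds, under all valuations, over all members of $\C$.
\end{definition}

From now on $\LL$ is a planar language. We fix diamonds $\Dv\in\{\dB,\dBb\}$ and $\Dh\in\{\dE,\dEb\}$ that belong to it.

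Every $\LL$-formula has a \emph{translation} into the core language. Replace each diamond by its core expression. In the strict and two-sorted cases, guard its source and its target by $\pi$ or $\neg\pi$ according to their sorts. In the strict case, also prefix the whole result with ``$\neg\pi\to$''. A formula is true everywhere in a model if and only if its translation is true everywhere in any core model that extends it. Substitution instances translate to substitution instances.

\subsection{Derivability and Sound Rules}

\begin{definition}
A \emph{(schematic) rule} $\Gamma/\psi$ consists of a finite set $\Gamma$ of formulas and a formula $\psi$. An axiom is a rule with $\Gamma=\emptyset$. A \emph{system} is a finite set of rules. A \emph{derivation} is a finite sequence of formulas, each of the form $\psi\theta$ for a rule $\Gamma/\psi$ and a substitution $\theta$ such that all members of $\Gamma\theta$ occur earlier. A rule is \emph{sound} over $\C$ if, in every model over a member of $\C$ in which $\Gamma$ is true everywhere, $\psi$ is true everywhere. We call $\Log_\LL(\C)$ \emph{finitely axiomatizable} if it is the set of formulas derivable in a system whose rules are sound over $\C$.
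\end{definition}

Modus ponens and necessitation are sound, and derivable formulas are closed under substitution. So the definition covers every finitely axiomatized normal modal logic. For the full languages, soundness need not be assumed. The proof uses a standard substitution from the theory of discriminator varieties~\cite{Burris}.

\begin{lemma}\label{lem:adm}
If $\LL$ is full and some system derives exactly $\Log_\LL(\C)$, then so does a system that is sound over $\C$.
\end{lemma}

\begin{proof}
A full language defines the universal box $[U]$. Indeed, any interval is reached from any other in at most three vertical or horizontal steps, and in the two-sorted case the 26 relations are exhaustive. Discard the rules that are used in no derivation. For a remaining rule $\Gamma/\psi$ there is a $\theta$ such that $\Gamma\theta$ is valid. Put $\chi=[U]\bigwedge\Gamma$ and $\theta'(p)=(\chi\wedge p)\vee(\neg\chi\wedge\theta(p))$. In a model where $\Gamma$ is true everywhere, $\theta'$ acts as the identity. In every other model it acts as $\theta$. Hence $\Gamma\theta'$ is valid, and therefore derivable. So $\psi\theta'$ is derivable, and therefore valid. This shows that the rule is sound.
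\end{proof}

\subsection{Strategy}

A class is \emph{size-bounded} if some natural number bounds the cardinalities of its members. An order is \emph{scattered} if $\Q$ does not embed in it. We distinguish three cases.

\begin{enumerate}
\item $\C$ is size-bounded. A general finite basis theorem applies.
\item $\C$ contains a non-scattered order. We delete some intervals from a model, so that one side of each rectangle in a dense family misses one of the lines that cross it. We then show that the formulas of a given derivation cannot detect which line is missed. For any single application of a rule, the holes can therefore be moved to a place where they can be filled. So the defective model respects the rule.
\item $\C$ consists of scattered orders and is not size-bounded. We show that a formula can force a set to be finite, and deduce that the logic is not recursively enumerable.
\end{enumerate}

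We write $\equiv_r$ for equivalence in the $r$-round Ehrenfeucht--Fra\"iss\'e game. For a finite relational signature it has finitely many classes~\cite{Rosenstein}.

\section{Completeness and Validity Results}\label{sec:pos}

\begin{lemma}\label{lem:bounded}
If $\C$ is size-bounded, then $\Log_\LL(\C)$ is finitely axiomatizable.
\end{lemma}

\begin{proof}
Up to isomorphism there are finitely many frames, all finite. The logic is that of the product of their complex algebras, which is a finite Boolean algebra with finitely many operators. By Baker's theorem~\cite{Baker}, a finite algebra of finite signature that generates a congruence-distributive variety has a finite equational basis. Adding such a basis, written as equivalences, to the least normal multimodal logic gives the required system.
\end{proof}

We turn to the formulas that witness incompleteness. Let $p,q,t$ be variables, and put
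\[
\alpha=\Bh p\wedge\Dh q,\qquad \beta=p\wedge\Dh^+q,
\]
\[
\f{path}_0(\rho,\chi)=\Dv\chi,\qquad
\f{path}_{n+1}(\rho,\chi)=\Dv(\rho\wedge\f{path}_n(\rho,\chi)).
\]
The $n$-th \emph{rectangle formula} is
\[
\f R_n:\quad \alpha\wedge\f{path}_n(\Bh t,\alpha)\ \to\
\Dh\Big(\beta\wedge\big((q\wedge\f{path}_n(t,\beta))\vee\f{path}_n(t,\beta\wedge q)\big)\Big).
\]

\begin{lemma}\label{lem:valid}
Every $\f R_n$ belongs to $\Log_\LL(\f{Lin})$.
\end{lemma}

\begin{proof}
Suppose that the antecedent holds at $[a,b_0]$, with the path $[a,b_1],\dots,[a,b_{n+1}]$. Let $[a',b_0]$ and $[a'',b_{n+1}]$ witness $\Dh q$ at the two ends. Let $c$ be whichever of $a',a''$ is nearer to $a$. Then $[c,b_0]$ and $[c,b_{n+1}]$ are intervals admitted by the semantics, and hence so are all the $[c,b_m]$. Both ends satisfy $\beta$, at least one satisfies $q$, and $[c,b_1],\dots,[c,b_n]$ satisfy $t$. So $[c,b_0]$ witnesses the consequent.
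\end{proof}

\section{Incompleteness Results in the Non-Scattered Case}\label{sec:nonsc}

Throughout this section $\D$ is a non-scattered linear order, and $n\ge2$ and $k\ge1$ are integers. In the end, $n$ will depend on the system and $k$ on a supposed derivation of $\f R_n$.

\subsection{Homogeneous Pieces in $\D$}

Let $\Lambda=\{x\sqrt2+y\sqrt3: x,y\in\Q\}\setminus\{0\}$, and define the bijection $f:\Lambda\to\Lambda$ by
\[
f(x\sqrt2+y\sqrt3)=x\sqrt2-y\sqrt3 .
\]
The sets $\Z$, $\Lambda$ and $\Lambda+n$ are pairwise disjoint. The graph of $f$ is dense in $\R^2$, because it is the image of $\Q^2\setminus\{(0,0)\}$ under an invertible linear map.

The next lemma uses the familiar method of shuffles~\cite{LL,Rosenstein} to find a homogeneous part of $\D$.

\begin{lemma}\label{lem:pieces}
There are sets $P^-,P^+\subseteq D$, convex sets $X<Y$, and a partition of $\D$ into convex \emph{pieces} of finitely many \emph{kinds}, such that:
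\begin{enumerate}
\item $X$ is a union of pieces $X_\xi$ and $Y$ is a union of pieces $Y_\eta$, each family being indexed increasingly by a subset of $\R$. No kind occurs in both. The parts of $\D$ before $X$, between $X$ and $Y$, and after $Y$ are, if non-empty, single pieces, each of a kind of its own.
\item The $X_\xi$ with $\xi\in\Lambda$ form one kind, the \emph{blocks}. The $Y_\eta$ with $\eta\in\Z$, $\eta\in\Lambda$ and $\eta\in\Lambda+n$ form three kinds: the \emph{ticks}, the \emph{lower} pieces and the \emph{upper} pieces. Each piece of these four kinds contains exactly one point of $P^-$ and, after it, exactly one point of $P^+$.
\item Every kind in $X$ or $Y$, except the ticks, has an index set that is dense in $\R$.
\item Pieces of the same kind are $\equiv_{k+1}$-equivalent in the signature $\{<,P^-,P^+\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every countable order embeds in $\D$. So we can choose points $e_x^-<e_x^+$ for $x\in\Q$, with $e_x^+<e_y^-$ whenever $x<y$. Let $P^\pm=\{e^\pm_x:x\in\Q\}$. For $\delta\in\R$ put
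\[
K_\delta=\{a\in D: e_x^+<a<e_y^-\text{ for all rationals }x<\delta<y\}.
\]
The non-empty $K_\delta$ are convex, are ordered like their indices, and partition the convex hull of $P^-\cup P^+$. For rational $\delta$, the set $K_\delta$ meets $P^-\cup P^+$ exactly in $e^-_\delta,e^+_\delta$. For irrational $\delta$ it does not meet it.

Choose a non-empty open real interval $J$ for which the set of $\equiv_{k+1}$-classes of non-empty $K_\delta$, $\delta\in J$, is minimal. Each of these classes then occurs densely in $J$. Let $\tau$ be the class of $K_\delta$ for some rational $\delta\in J$. It occurs only at rational indices, so its index set is countable.

Take non-empty open subintervals $J_1<J_2$ of $J$, and let $X$ and $Y$ be the corresponding unions of pieces. By Cantor's theorem there are order isomorphisms $J_1\to\R$ and $J_2\to\R$ that take the indices of class $\tau$ onto $\Lambda$ and onto $\Z\cup\Lambda\cup(\Lambda+n)$, respectively. Re-index along these maps. Divide the other pieces of $X$, and separately those of $Y$, into kinds by their $\equiv_{k+1}$-class.
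\end{proof}

Expand $\D$ by $P^-$, $P^+$, a unary predicate for each kind, and the relation $\approx$ of lying in the same piece. Between points, or pairs of points, $\equiv_r$ now refers to this expansion.

\begin{lemma}\label{lem:hom}
\leavevmode
\begin{enumerate}
\item If $K,K'$ are pieces of the same kind and $a\in K$, then $a\equiv_k a'$ for some $a'\in K'$.
\item If $a,a'\in X$, $b,b'\in Y$, $a\equiv_r a'$ and $b\equiv_r b'$, then $(a,b)\equiv_r(a',b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $a'$ with $(K,a)\equiv_k(K',a')$. Duplicator maintains a finite matching of pieces that preserves order and kinds and contains $K\mapsto K'$. On $Y$ she also requires that it change the integer parts of all indices by the same amount. By Lemma~\ref{lem:pieces}(iii), such a matching can always be extended in either direction. Inside each matched pair she follows a winning strategy given by Lemma~\ref{lem:pieces}(iv).

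(ii) She uses the first strategy on $X$, the second on $Y$, and the identity elsewhere.
\end{proof}

\subsection{Models with Holes}

Put $\varepsilon=1$ if $\Dh=\dE$, and $\varepsilon=-1$ if $\Dh=\dEb$. The \emph{exceptional} point of a block is its $P^+$-point in the first case and its $P^-$-point in the second. For $\xi\in\Lambda$, we call $\xi$ the \emph{owner} of the lower piece $Y_{f(\xi)}$ and of the upper piece $Y_{f(\xi)+n}$. Exactly $n$ ticks lie between these two pieces. The \emph{window} is the set of intervals $[a,b]$ with $a\in X$ and $b\in Y$.

\begin{definition}
Let $1\le i\le n$. An \emph{$i$-hole} is an interval $[a,b]$ such that $a$ is the exceptional point of a block $X_\xi$ and $b\in Y_{\lfloor f(\xi)\rfloor+i}$. The worlds of $\NN_i$ are the members of $\mathbb I^+(\D)$ that are not $i$-holes. Its four relations are the restrictions of the core relations.
\end{definition}

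We describe a world of the window by its location relative to a few distinguished pieces. Let $a$ lie in a block $X_\xi$. Its \emph{landmarks} in $\NN_i$ are $f(\xi)$, $f(\xi)+n$ and the integers, except that $\lfloor f(\xi)\rfloor+i$ is omitted if $a$ is exceptional. List them increasingly as $s_m(a)$, $m\in\Z$, with $s_0(a)=f(\xi)$. Then $f(\xi)+n$ is $s_n(a)$ if $a$ is exceptional and $s_{n+1}(a)$ otherwise, whatever the value of $i$.

The \emph{position} of a world $[a,b]$ of $\NN_i$ with $a\in X_\xi$ and $b\in Y_\eta$ is the pair $(u,v)$, where
\[
u=\begin{cases}\operatorname{sgn}(\xi-\xi_0)&\text{if $Y_\eta$ has owner $\xi_0$,}\\ *&\text{if $Y_\eta$ has no owner,}\end{cases}
\qquad
v=\begin{cases}2m&\text{if }\eta=s_m(a),\\ 2m+1&\text{if }s_m(a)<\eta<s_{m+1}(a),\\ *&\text{if $X_\xi$ is not a block.}\end{cases}
\]
We make $\NN_i$ a Kripke model for the core language as follows:
\begin{itemize}[itemsep=1pt]
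\item $t$ is true at $[a,b]$ if and only if $b$ is the $P^-$-point of a tick;
\item $q$ is true exactly at the window worlds with $a$ exceptional and $u=0$;
\item $p$ is false exactly at the window worlds with $u=-\varepsilon$.
\end{itemize}
All other variables are false everywhere.

\begin{lemma}\label{lem:false}
The translation of $\f R_n$ is false at some world of $\NN_1$.
\end{lemma}

\begin{proof}
Take a block $X_\xi$, and let $a_0$ be its non-exceptional point in $P^-\cup P^+$. Then $\alpha$ holds at $[a_0,b]$ for every $b$ in the two pieces owned by $\xi$. The column of $a_0$ has no holes, so between these pieces it has $n$ worlds that satisfy $\Bh t$. Hence the antecedent holds at one of the two ends.

Suppose that the consequent holds. Then some column contains two $\beta$-worlds, one of them satisfying $q$, with $n$ worlds satisfying $t$ between them. Because of $q$, this is the column of an exceptional point $a$. A $\beta$-world $[a,b]$ has a $q$-world in its row, so it lies in the window and has $u\ne*$. Now $p$ gives $u\neq-\varepsilon$, and $\Dh^+q$ gives $u\ne\varepsilon$. So both $\beta$-worlds lie in pieces owned by the block of $a$. At most $n-1$ worlds between them satisfy $t$, a contradiction.

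The guards added by the translation do not affect this. In $\NN_1$ the formula $\pi$ still defines the point intervals, the witnesses for the antecedent are proper, and guards only strengthen the consequent.
\end{proof}

Let $w=[a,b]$ be a world of $\NN_i$ and $w'=[a',b']$ a world of $\NN_j$. Write $w\sim_r w'$ if $(a,b)\equiv_r(a',b')$ and, when these worlds lie in the window, they have the same position.

\begin{lemma}\label{lem:copies}
Let $r\le k$, let $w=[a,b]$ be a window world of $\NN_i$ with position $(u,v)$, and let $1\le j\le n$. Call a world $w'$ of $\NN_j$ a \emph{copy} if $w\sim_r w'$.
\begin{enumerate}
\item Let $a'\equiv_r a$. The column of $a'$ has copies with right endpoint in $Y_{\eta'}$: for $\eta'=s_m(a')$, if $v=2m$; for a dense set of $\eta'$ in $(s_m(a'),s_{m+1}(a'))$, if $v=2m+1$; and for a set of $\eta'$ unbounded in both directions, if $v=*$.
\item Let $b'\equiv_r b$. The row of $b'$ has copies with left endpoint in $X_{\xi'}$: for $\xi'$ the owner $\xi_0$ of the piece of $b'$, if $u=0$; for a dense set of $\xi'$ in the half-line $\operatorname{sgn}(\xi'-\xi_0)=u$, if $u=\pm1$; and for a dense set of $\xi'$ in $\R$, if $u=*$.
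\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hom}, it suffices to find pieces of the right kind that give the right position. Note that $\equiv_r$ preserves kinds and exceptionality.

(i) If $v=2m$, then $s_m(a)$ and $s_m(a')$ index pieces of the same kind. Either both are ticks, with $u=*$, or both are owned by the respective blocks, with $u=0$. If $v$ is odd or $*$, then $u\neq0$. If $b$ lies in a tick, then $v=*$, and every tick will do. Every other kind is dense. For lower and upper pieces, this remains true when the owner must lie on a prescribed side of the index of $a'$, since the graph of $f$ is dense.

(ii) If $u=0$, then $v$ is determined by the kind of $b$ and by whether $a$ is exceptional, so the owner will do. If $a$ is not in a block, use the density of its kind. There remains the case where $a$ is in a block and $u\ne0$. Let $b'\in Y_{\eta'}$. For $a'\in X_{\xi'}$ with $a'\equiv_k a$, the landmarks of $a'$ in $\NN_j$ depend only on $y=f(\xi')$. We claim that they give $\eta'$ the value $v$ for all $y$ in some non-empty open interval. Density of the graph of $f$ then finishes the proof.

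If $\eta'\in\Z$, then $v=2m$, and $s_m(a')=\lfloor y\rfloor+e$ for an integer $e$ independent of $y$. It suffices that $\lfloor y\rfloor=\eta'-e$. If $\eta'\notin\Z$, then $v=2m+1$. For an integer $e$ independent of $y$, the gap $(s_m(a'),s_{m+1}(a'))$ either always contains $(\lfloor y\rfloor+e,\,y+e)$ or always contains $(y+e,\,\lfloor y\rfloor+e+1)$. It suffices that $\lfloor y\rfloor=\lfloor\eta'\rfloor-e$ and that the fractional part of $y$ be larger, respectively smaller, than that of $\eta'$.
\end{proof}

\begin{lemma}\label{lem:inv}
If $r\le k$ and $w\sim_r w'$, then $w$ and $w'$ satisfy the same core formulas of modal depth at most $r$. In particular, a formula of depth at most $k$ that is true everywhere in one $\NN_i$ is true everywhere in all of them.
\end{lemma}

\begin{proof}
The valuation respects $\sim_0$. Let $r<k$, let $w=[a,b]\sim_{r+1}w'=[a',b']$, and let $z$ be a successor of $w$ under one of the four relations. By symmetry and induction, it suffices to find a successor $z'$ of $w'$ under the same relation with $z\sim_r z'$.

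\emph{Case 1: $z$ is outside the window.} One round of the game gives $z'$. It is outside the window too, so it is not a hole.

\emph{Case 2: $z$ is in the window and $w$ is not.} The endpoint of $w'$ that is to move lies on the same side of $X$, or of $Y$, as the corresponding endpoint of $w$. So all window worlds on the relevant row or column are successors of $w'$. Lemma~\ref{lem:copies} gives a copy of $z$ among them.

\emph{Case 3: both are in the window and $z=[a,c]$.} If $c\approx b$, one round of the game gives a suitable $c'\approx b'$. The interval $[a',c']$ is a world, and neither position changes. Otherwise, say that $c>b$. Then $v(w)=*$, or $v(z)>v(w)$, or $v(z)=v(w)$ is odd. In each case Lemma~\ref{lem:copies}(i) gives a copy of $z$ above $w'$. The case $c<b$ is symmetric.

\emph{Case 4: both are in the window and $z=[c,b]$.} If $u(z)=u(w)=0$, then $c\approx a$, and one round of the game gives a suitable $c'\approx a'$. The positions agree, since for $u=0$ the value $v$ is determined by the kind of the right endpoint and the exceptionality of the left one. Otherwise, say that $c>a$. Then $u(w)=*$, or $u(z)>u(w)$, or $u(z)=u(w)=\pm1$. In each case Lemma~\ref{lem:copies}(ii) gives a copy of $z$ to the right of $w'$. The case $c<a$ is symmetric.

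For the last statement, every world of $\NN_i$ is $\sim_k$-related to a world of $\NN_j$. Outside the window take the same interval, and inside use Lemma~\ref{lem:copies}(i) with $a'=a$.
\end{proof}

Case 4 is the reason why the holes go unnoticed. Along a tick, a move inside one block may be answered by a move to another block. So a formula cannot carry a count from one side of a rectangle to the other.

\subsection{Filling the Holes}

The \emph{height} of a rule in the core language is the number of its subformulas that begin with a vertical diamond.

\begin{lemma}\label{lem:fill}
Let $\Gamma/\psi$ be a core rule of height at most $h$ that is sound over $\D$, and let $n\ge2h+2$. Let $\theta$ be a substitution such that $\psi\theta$ and the members of $\Gamma\theta$ have modal depth less than $k$. If $\Gamma\theta$ is true everywhere in $\NN_1$, then so is $\psi\theta$.
\end{lemma}

\begin{proof}
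Let $\Phi$ be the set of subformulas of the rule. The \emph{profile} of a world of some $\NN_j$ is the set of $\chi\in\Phi$ such that $\chi\theta$ is true at it. By Lemma~\ref{lem:inv}, profiles respect $\sim_{k-1}$.

\smallskip\noindent\emph{Choosing the holes.} Fix the column of an exceptional point in $\NN_1$. For odd $i\le n-1$, its worlds with $v\in\{2i-1,2i,2i+1\}$ form a convex stretch. These stretches are disjoint, and there are at least $h+1$ of them. A formula that begins with a vertical diamond is true on an initial or a final segment of the column. It is therefore non-constant on at most one stretch. Hence there is an $i$ on whose stretch the profiles agree on all such formulas of $\Phi$.

All exceptional points are $\equiv_k$-equivalent, by Lemma~\ref{lem:hom}(i). So by Lemma~\ref{lem:copies}(i), the same agreement holds on the $i$-th stretch of every exceptional column of $\NN_i$. We now work in $\NN_i$, where the holes lie between $s_{i-1}(a)$ and the tick $s_i(a)$.

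\smallskip\noindent\emph{Labelling all intervals.} For each point $b$ of a tick $Y_m$, choose $b^+\in Y_{m+1}$ with $b^+\equiv_k b$. Put $g([a,b])=[a,b^+]$ if $[a,b]$ is an $i$-hole, and $g(w)=w$ otherwise. Then $g$ sends holes to worlds with $v=2i$. For $w\in\mathbb I^+(\D)$, let $T(w)$ be the profile of $g(w)$. We claim that for every $\dm R\chi\in\Phi$,
\begin{equation}\label{eq:T}
\dm R\chi\in T(w)\iff \chi\in T(w')\text{ for some $R$-successor $w'$ of $w$ in }\mathbb I^+(\D).
\end{equation}

\smallskip\noindent\emph{Vertical diamonds.} Only the column of an exceptional point $a$ needs attention. Let $Z$ be the set of all $[a,b]$ with $b\in Y_\eta$ and $s_{i-1}(a)<\eta<s_{i+1}(a)$. It contains the holes of the column and their images. Whether $\dm R\chi\in T(w)$ does not depend on the choice of $w\in Z$. Pick $z^-,z^+\in Z$, with $z^-$ below all holes and $z^+$ above the tick $s_i(a)$.

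Let $R=\bar B$, and suppose that $\dBb\chi\in T(w)$. If $w$ is not a hole, it has a witness in $\NN_i$. If it is a hole, then $\dBb\chi\in T(z^+)$, and a witness for $z^+$ serves for $w$. Conversely, let $w'$ be above $w$ with $\chi\in T(w')$. If neither is a hole, there is nothing to prove. Otherwise $g(w')$ is above $z^-$, so $\dBb\chi\in T(z^-)$. The formula then belongs to the labels throughout $Z$ and below $Z$. Since $w$ is a hole or lies below one, $\dBb\chi\in T(w)$. For $R=B$, exchange above with below and $z^-$ with $z^+$.

\smallskip\noindent\emph{Horizontal diamonds.} Only the row of a point $b$ in a tick needs attention. Let $\Pi_<(b)$, $\Pi_X(b)$ and $\Pi_>(b)$ be the sets of profiles of the worlds $[c,b]$ of $\NN_i$ with $c$ before $X$, in $X$ and after $X$, respectively. These three sets are the same for $b$ and $b^+$. For the outer two this follows from one round of the game, and for $\Pi_X$ from Lemma~\ref{lem:copies}(ii).

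The same lemma, with $u=*$, shows that every member of $\Pi_X(b)$ occurs on both sides of every $a\in X$. Thus the profiles to the right of $a$ form the set $\Pi_X(b)\cup\Pi_>(b)$, and those to its left form $\Pi_<(b)\cup\Pi_X(b)$. The holes of the row lie over $X$ and receive labels from $\Pi_X(b^+)=\Pi_X(b)$. So each old world sees the same set of labels as before in either direction. A hole $[a,b]$ sees exactly the labels that $[a,b^+]$ sees in $\NN_i$. This proves~\eqref{eq:T}.

\smallskip\noindent\emph{Conclusion.} Define a core model over $\D$ by making a variable true at $w$ when it belongs to $T(w)$. By~\eqref{eq:T} and induction, $T(w)$ is the set of members of $\Phi$ true at $w$. By Lemma~\ref{lem:inv}, $\Gamma\theta$ is true everywhere in $\NN_i$, so $\Gamma$ is true everywhere in this model. By soundness, so is $\psi$. Hence $\psi\theta$ is true everywhere in $\NN_i$, and by Lemma~\ref{lem:inv} also in $\NN_1$.
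\end{proof}

\begin{theorem}\label{thm:nonsc}
Let $\LL$ be planar, and let a system in $\LL$ be sound over at least one non-scattered linear order. If the translations of its rules have height at most $h$, then it derives no $\f R_n$ with $n\ge2h+2$.
\end{theorem}

\begin{proof}
Let $\D$ be such an order, and suppose that $\f R_n$ has a derivation. Its translation is a derivation by the translated rules, which are sound over $\D$. Choose $k$ larger than the modal depths of all its members, and build $\NN_1$ for $\D$, $n$ and $k$. By Lemma~\ref{lem:fill} and induction, every member is true everywhere in $\NN_1$. This contradicts Lemma~\ref{lem:false}.
\end{proof}

\section{Incompleteness Results in the Scattered Case}\label{sec:sc}

In this section we also interpret formulas built from $\Dh$ and $\Dv$ in products $U\times V$ of linear orders. There $\Dh$ strictly increases the first coordinate and $\Dv$ the second. If both orders have least elements, their pair is the \emph{root}.

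Gabelaia, Kurucz, Wolter and Zakharyaschev~\cite{GKWZ} proved the following (see also~\cite{RZ}): if two classes of transitive frames each contain frames of arbitrarily large depth, then the logic of their products is undecidable. Let $\f{FinSat}$ be the set of formulas satisfiable in a product of two finite linear orders. It is undecidable by this theorem, and it is recursively enumerable. So its complement is not recursively enumerable.

We write $\psi^\gamma$ for the result of replacing each subformula $\Diamond\chi$ of $\psi$, recursively, by $\Diamond(\gamma\wedge\chi^\gamma)$. We also put
\[
\Box^*\chi=\Bh^+\Bv^+\chi\wedge\Bv^+\Bh^+\chi,\qquad
\f{col}(x)=(x\to\Bv x)\wedge(\neg x\to\Bv\neg x),
\]
and define $\f{row}(x)$ like $\f{col}(x)$, with $\Bh$ in place of $\Bv$.

\subsection{Products inside Interval Structures}

\begin{lemma}\label{lem:prod}
From $\psi$ one can compute an $\LL$-formula $\f{grid}(\psi)$ such that:
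\begin{enumerate}
\item if $\psi$ is satisfiable at the root of a finite product, then $\f{grid}(\psi)$ is satisfiable over every sufficiently large linear order;
\item if $\f{grid}(\psi)$ is satisfiable over a scattered order, then $\psi$ is satisfiable at the root of a product of two scattered orders.
\end{enumerate}
\end{lemma}

\begin{proof}
With fresh variables $x,x',y,y'$, let $\f{grid}(\psi)$ be
\begin{align*}
&x\wedge y\wedge\psi^{x\wedge y}\wedge\Dv y'\wedge\Dh(x'\wedge\Dv y')\\
&\quad\wedge\Box^*\big(\f{col}(x)\wedge\f{col}(x')\wedge\f{row}(y)\wedge\f{row}(y')
\wedge(x'\to\Bh^+\neg x)\wedge(y'\to\Bv^+\neg y)\big).
\end{align*}

(i) Let the product be $U\times V$. Add a last element $c$ to $U$ and a last element $d$ to $V$. Place $U\cup\{c\}$ entirely before $V\cup\{d\}$ in the given order, arranged in the directions of $\Dh$ and $\Dv$, respectively. Let $x$ and $x'$ say that the left endpoint is in $U$ and is $c$, respectively. Define $y$ and $y'$ likewise for the right endpoint, and copy the valuation onto $U\times V$.

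(ii) Let the formula hold at $[a_0,b_0]$. Order left endpoints by $\prec_h$ in the direction of $\Dh$, and right endpoints by $\prec_v$ in the direction of $\Dv$. Let $W$ be the set of intervals $[a,b]$ with $a_0\preceq_h a$ and $b_0\preceq_v b$. Here intervals are proper unless the semantics is non-strict.

If $[a,b]$ and $[a',b']$ are intervals, then so is at least one of $[a,b']$ and $[a',b]$. It follows that $\Box^*$ at $[a_0,b_0]$ ranges exactly over $W$. It also follows that any two columns of $W$ meet a common row in $W$, and any two rows meet a common column. So $x,x'$ are properties of left endpoints, and $y,y'$ of right endpoints. Let $U$ and $V$ be the sets defined by $x$ and $y$.

There are intervals $[a_0,d']$, $[c,b_0]$ and $[c,d]$ in $W$ such that $c$ has $x'$ and $d,d'$ have $y'$. The last two implications in the formula give $U\prec_h c$ and $V\prec_v d,d'$. Let $a\in U$ and $b\in V$. Then $[c,b]$ and $[a_0,b]$ are intervals, because $b$ lies between $b_0$ and each of $d,d'$. Hence $[a,b]$ is an interval. So $x\wedge y$ defines exactly $U\times V$ in $W$, and $\psi$ holds at the root of this product. Suborders and reversals of scattered orders are scattered.
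\end{proof}

\subsection{Forcing Finiteness}

The next formula describes a drawing of a binary tree that keeps growing as long as a row marked $z$ lies above it. The variables $\f{nd}$, $\f{ch}$ and $\f{sh}$ mark a node, the columns of its children, and the shadow that it casts upwards. Let $\f{fin}(z)$ be the conjunction of
\begin{align}
&\Dh^+\f{nd}\ \wedge\ \Box^*\big(\f{row}(z)\wedge(\f{nd}\to\Bh\neg\f{nd}\wedge\Bv\f{sh})\big),\label{f1}\\
&\Bv^+\big(\Dh^+(\f{nd}\wedge\Dv z)\to\Dh^+(\f{ch}\wedge\Dh(\f{nd}\wedge\Dh\f{ch}))\big),\label{f2}\\
&\Box^*\big(\f{ch}\to\Dv\f{nd}\wedge\neg\Dv(z\wedge\Dv(z\wedge\Dv^+\f{nd}))\big),\label{f3}\\
&\Box^*\big(\f{ch}\to\neg\Dh^+(\f{sh}\wedge\Dh^+\f{ch})\big).\label{f4}
\end{align}

\begin{lemma}\label{lem:fin}
\leavevmode
\begin{enumerate}
\item For every $m\ge1$, the formula $\f{fin}(z)$ can be satisfied, with exactly $m$ rows marked $z$, at the root of any finite product with $|U|,|V|\ge 2^m$.
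\item If $\f{fin}(z)$ holds at the root of $U\times V$ and $U$ is scattered, then only finitely many rows are marked $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take the complete binary tree with $m$ levels. Give its nodes distinct columns, so that each node lies between its left and right subtrees. Give them distinct rows, level by level, starting from the bottom row. Put $\f{nd}$ at the resulting points and $\f{sh}$ strictly above them. Put $\f{ch}$ where the row of a node meets the columns of its children. Mark the first row of each level by $z$.

The nodes with a marked row above them are exactly the non-leaves, and the step from a node to a child passes or reaches exactly one marked row. This gives \eqref{f1}--\eqref{f3}. A node whose column lies weakly between those of two siblings is their parent or one of its descendants. It casts no shadow on the parent's row, which gives~\eqref{f4}.

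(ii) Suppose that infinitely many rows are marked. For each binary word $\sigma$ we choose a point $(a_\sigma,b_\sigma)$ that satisfies $\f{nd}$ and has infinitely many marked rows above it. For the empty word, use~\eqref{f1}. Suppose that $(a_\sigma,b_\sigma)$ is given. It is the only node of its row, by~\eqref{f1}. So~\eqref{f2} gives $a_{\sigma0}<a_\sigma<a_{\sigma1}$ such that $\f{ch}$ holds at $(a_{\sigma0},b_\sigma)$ and $(a_{\sigma1},b_\sigma)$. For $e\in\{0,1\}$, \eqref{f3} gives a node $(a_{\sigma e},b_{\sigma e})$ with $b_{\sigma e}>b_\sigma$ and with at most one marked row in $(b_\sigma,b_{\sigma e}]$. This completes the recursion.

If $\rho$ is a proper prefix of $\sigma$, then $\f{sh}$ holds at $(a_\rho,b_\sigma)$. By~\eqref{f4}, $a_\rho\notin[a_{\sigma0},a_{\sigma1}]$. So both children of $\sigma$ lie on the same side of $a_\rho$ as $a_\sigma$ does. By induction, $a_{\rho0\sigma}<a_\rho<a_{\rho1\sigma}$ for all words $\rho,\sigma$. The points $a_\sigma$ are therefore ordered like the dyadic rationals in $(0,1)$, and $U$ is not scattered.
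\end{proof}

\begin{theorem}\label{thm:sc}
Let $\LL$ be planar, and let $\C$ be a class of scattered orders that is not size-bounded. Then $\Log_\LL(\C)$ is not recursively enumerable.
\end{theorem}

\begin{proof}
Let $\f{fin}'(z')$ be a copy of $\f{fin}(z)$ in new variables, with the two dimensions exchanged. Given $\varphi$ in yet other variables, put
\[
\varphi^\dagger=\f{fin}(z)\wedge\f{fin}'(z')\wedge\Dh^+\Dv^+(z\wedge z'\wedge\varphi^{z\wedge z'}).
\]
Suppose that $\varphi\in\f{FinSat}$. By Lemma~\ref{lem:fin}(i), in a large finite product we can mark as many rows and columns as a model of $\varphi$ has, and copy that model onto their intersections. So $\varphi^\dagger$ is satisfiable at the root of a finite product. By Lemma~\ref{lem:prod}(i), $\f{grid}(\varphi^\dagger)$ is satisfiable over $\C$.

Conversely, suppose that $\f{grid}(\varphi^\dagger)$ is satisfiable over $\C$. By Lemma~\ref{lem:prod}(ii), $\varphi^\dagger$ holds at the root of a product of scattered orders. By Lemma~\ref{lem:fin}(ii), $z\wedge z'$ defines a finite product, and $\varphi$ is satisfied in it.

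Thus $\varphi\notin\f{FinSat}$ if and only if $\neg\f{grid}(\varphi^\dagger)\in\Log_\LL(\C)$.
\end{proof}

\section{Harvest: The Complete Picture for Planar Languages}\label{sec:harvest}

The three cases cover all classes of linear orders. Tab.~\ref{tab:harvest} summarizes them.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.29\textwidth}|p{0.29\textwidth}|p{0.31\textwidth}|}
\hline
Class & Examples & Logic\\
\hline
size-bounded & a single finite order & finitely axiomatizable\\
\hline
has a non-scattered member & $\f{Lin}$, $\f{Den}$, $\f{Dis}$, $\f{Unb}$, $\{\Q\}$, $\{\R\}$ & every sound system misses all but finitely many $\f R_n$\\
\hline
scattered, not size-bounded & finite orders, well-orders, $\{\mathbb N\}$, $\{\Z\}$ & not recursively enumerable\\
\hline
\end{tabular}
\caption{Planar languages, in the strict, non-strict and two-sorted semantics.}\label{tab:harvest}
\end{table}

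\begin{theorem}\label{thm:main}
Let $\C$ be a non-empty class of linear orders.
\begin{enumerate}
\item For every planar language $\LL$, the logic $\Log_\LL(\C)$ is finitely axiomatizable if and only if $\C$ is size-bounded.
\item If $\LL$ is strict, non-strict or two-sorted HS and $\C$ is not size-bounded, then no finite set of axioms and schematic rules, sound or not, derives exactly $\Log_\LL(\C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For size-bounded classes, use Lemma~\ref{lem:bounded}. If $\C$ has a non-scattered member, then by Lemma~\ref{lem:valid} and Theorem~\ref{thm:nonsc} every system sound over $\C$ fails to derive a valid formula. In the remaining case use Theorem~\ref{thm:sc}, since the formulas derivable in a system form a recursively enumerable set. This proves (i), and (ii) follows by Lemma~\ref{lem:adm}.
\end{proof}

\section{Conclusions}

We have determined the classes of linear orders over which HS and its planar fragments are finitely axiomatizable. The result bears on three themes of interval reasoning.
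\begin{enumerate}
\item \emph{Representation and correspondence.} Interval structures over linear orders have finite first-order descriptions, but the HS formulas that follow from such a description have no finite basis. In particular, no finite set of Sahlqvist or inductive formulas axiomatizes HS. Adding finitely many axioms that are valid over some non-scattered order does not even yield all formulas valid over $\f{Lin}$.
\item \emph{Proof systems.} Venema's irreflexivity rule cannot be replaced by finitely many axioms and schematic rules. The formulas $\f R_n$, which have three variables and use two modalities, are explicit witnesses.
\item \emph{The role of points.} Excluding points, admitting them as intervals and giving them their own sort all lead to the same classification.
\end{enumerate}
Two questions are left open. The first is to classify the non-planar fragments, some of which are finitely axiomatizable over $\f{Lin}$~\cite{PNL}. The second is whether full HS over $\f{Lin}$ has an infinite axiomatization by Sahlqvist formulas.

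\end{document}
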